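\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\begin{center}
{\LARGE\bf A short proof of the advantage\par of quantum correlation\par for displaced thermal states\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the joint estimation of the complex amplitude and the expected photon number of a displaced thermal state. Hayashi stated that the RLD bound is attained asymptotically when the samples are measured together, and is not attained when they are measured one by one. We give a short, self-contained proof, with an explicit gap for every positive definite weight matrix. All the lower bounds follow from one formula for the score and the Schwarz inequality.
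\end{abstract}

\section{Introduction}
A displaced thermal state calls for two different measurements. Its complex amplitude $\zeta$ is best estimated by a squeezed heterodyne \cite{YL,Hol}, and its expected photon number $N$ by photon counting. Hayashi \cite{Hay} found that both can be performed at their full asymptotic precision if the samples are allowed to interfere. His main result is
\begin{equation}
C^{NQC}_\theta(G)>C^{QC}_\theta(G)=C^R_\theta(G) \label{main}
\end{equation}
for weight matrices $G$ without cross terms between $\zeta$ and $N$. The three terms are the least error of adaptive measurements on single samples, the least error of collective measurements, and the bound given by the right logarithmic derivative (RLD). Our aim is an elementary proof of (\ref{main}).

The argument in \cite{Hay} relies on the reduction of adaptive estimation to one sample \cite{HM}, on the RLD inequality \cite{Hol}, and on an estimator constructed for $G=I$. The proof of the strict inequality is omitted there, and we know of no published one. General results on attainability are now available \cite{YCH}. On the other side, the inequality of Gill and Massar \cite{GM} for separate measurements is empty in infinite dimension, and Nagaoka's bound \cite{Nag} leaves a minimization over operators to be carried out. Rubin \cite{Rub} separates the two kinds of measurements for the tomography of Gaussian states with many modes.

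Here we show that the Fisher information per sample $K$ of any adaptive measurement satisfies
\begin{equation}
\left(\frac{K_{11}+K_{22}}{2}\right)^2+\bigl(N(N+1)K_{33}\bigr)^2\le 1, \label{disc}
\end{equation}
where the indices $1,2$ refer to $\zeta$ and the index $3$ to $N$. Attaining the RLD bound would force the second term to be $1$, and this leaves no information on $\zeta$. No reduction theorem, optimization over measurements or limit theorem is needed.

To our knowledge (\ref{disc}) is new, but the tools are not. Scores are written as expectations in states proportional to $\sqrt\rho M\sqrt\rho$ in, for example, \cite[Proposition 3.4]{Rub}. The strategy of bounding the Fisher information of separate measurements is that of \cite{GM}. Our inequality (\ref{unc}) is a variant of an uncertainty relation of Urizar-Lanz and T\'oth \cite[Eq.~(10)]{UT}. The optimal estimator is Hayashi's, combined with the squeezed heterodyne of \cite{YL,Hol}. We prove what we use from each of these.

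\section{Asymptotic Estimation Theory}
Fix a point $\theta$ of a state family $\{\rho_\theta\}$ with three real parameters. Let $M$ be a POVM on $n$ samples, let $\mu(d\omega)=\tr\rho_\theta^{\otimes n}M(d\omega)$, and let $\E$ denote the expectation under $\mu$. The \emph{score} $s_j$ is the density of $\tr(\partial_j\rho_\theta^{\otimes n})M(d\omega)$ with respect to $\mu$. For an estimate $\hat\theta_n(\omega)$ we put
\[
J_n=\E ss^T,\qquad
V_n=\E(\hat\theta_n-\theta)(\hat\theta_n-\theta)^T,\qquad
A_n=\E(\hat\theta_n-\theta)s^T .
\]
These are the Fisher information matrix, the mean square error (MSE) matrix, and the derivative of $\E\hat\theta_n$ taken under the integral sign. When $J_n$ and $V_n$ are finite, the Schwarz inequality gives
\begin{equation}
|x^*A_ny|^2\le (x^*V_nx)(y^*J_ny),\qquad x,y\in\mathbb C^3. \label{cr}
\end{equation}

A sequence of estimators is called \emph{consistent} if $V_n\to0$ and $A_n\to I$ at every $\theta$. Only the first condition is displayed in \cite{Hay}. The second is condition (6) of \cite{HM}, on which the lower bounds of \cite{Hay} rest. Without it both errors in (\ref{main}) would be zero.\footnote{This is Hodges' example. Heterodyning each sample and taking the sample mean and variance gives $\E\|\hat\theta_n-\theta\|^4=O(n^{-2})$. Replace $\hat\theta_n$ by a fixed $\theta_0$ whenever their distance is at most $n^{-1/4}$. The MSE still tends to zero everywhere, and at $\theta_0$ it is at most $n^{1/2}\E\|\hat\theta_n-\theta_0\|^4=O(n^{-3/2})$.}

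\subsection{Non-quantum correlation case}
A measurement is \emph{recursive} if the $k$-th sample is measured by a POVM which depends measurably on the earlier data, so that
\[
M(d\omega)=\bigotimes_{k=1}^n M_k(\omega_1,\ldots,\omega_{k-1})(d\omega_k).
\]
For a real symmetric matrix $G\ge0$, the bound $C^{NQC}_\theta(G)$ is the infimum of $\liminf_n n\Tr GV_n$ over consistent sequences with recursive measurements.

\subsection{Quantum correlation case}
If arbitrary POVMs on the $n$ samples are admitted, the same infimum is denoted by $C^{QC}_\theta(G)$. The RLD Fisher information is $\tilde J_{ij}=\tr(\partial_i\rho_\theta)\rho_\theta^{-1}(\partial_j\rho_\theta)$, and the RLD bound is
\[
C^R_\theta(G)=\inf\{\Tr GW \mid W\text{ is real symmetric and }W\ge\tilde J^{-1}\}.
\]

\section{Quantum displaced thermal states family}
Let $a=(Q+iP)/\sqrt2$ be the annihilation operator and $|\alpha\rangle$ the coherent vectors. The family is
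\[
\rho_\theta=\rho_{\zeta,N}=\frac1{\pi N}\int_{\mathbb C}e^{-|\alpha-\zeta|^2/N}|\alpha\rangle\langle\alpha|\,d^2\alpha,
\qquad \zeta=\frac{\theta^1+i\theta^2}{\sqrt2},\quad N=\theta^3>0.
\]
Equivalently, $\rho_{\zeta,N}$ is the conjugate of
\[
\rho:=\rho_{0,N}=(1-\lambda)\lambda^{a^*a},\qquad \lambda=\frac N{N+1},
\]
by the displacement $\exp(\zeta a^*-\bar\zeta a)$. In the state $\rho$ the photon number has mean $N$ and variance $v:=N(N+1)$.

Let $G_2$ be the upper left $2\times2$ block of $G$, and put $g_1=\frac12\Tr G_2$. Let $e_1,e_2,e_3$ be the standard basis, and let $\gamma$ be the largest number with $G\ge\gamma e_3e_3^T$. For the block diagonal weights of \cite{Hay}, $\gamma$ is just $G_{33}$. We prove the following.

\medskip\noindent\textbf{Theorem.} {\it For every $\theta$ and every $G\ge0$,
\begin{equation}
C^{QC}_\theta(G)=C^R_\theta(G)=C_0:=(2N+1)g_1+\sqrt{\det G_2}+vG_{33}. \label{value}
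\end{equation}
If $g_1\gamma>0$, in particular if $G$ is positive definite, then $C=C^{NQC}_\theta(G)$ satisfies
\begin{equation}
\left(\frac{g_1}{C}\right)^2+\left(\frac{\gamma v}{\gamma v+C-C_0}\right)^2\le1, \label{gap}
\end{equation}
and hence $C^{NQC}_\theta(G)>C_0$.}

\medskip
A fixed displacement of each sample can be absorbed into the POVM, and this preserves recursiveness. Thus we may take $\zeta=0$ in proving the lower bounds.

\subsection{The score of an arbitrary measurement}
Since $a\sqrt\rho=\sqrt\lambda\sqrt\rho\,a$ and $\lambda^{-1/2}-\lambda^{1/2}=v^{-1/2}$, we have
\[
[za^*-\bar za,\rho]=v^{-1/2}\sqrt\rho\,(za^*+\bar za)\sqrt\rho,\qquad z\in\mathbb C.
\]
Also $\partial_N\log((1-\lambda)\lambda^m)=(m-N)/v$. Therefore
\begin{equation}
\partial_j\rho_\theta=\sqrt\rho\,L_j\sqrt\rho,\qquad
L_1=\frac Q{\sqrt v},\quad L_2=\frac P{\sqrt v},\quad L_3=\frac{a^*a-N}{v}. \label{L}
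\end{equation}
We have $\tr\rho L_j=0$ and $\tilde J_{ij}=\tr\rho L_iL_j$. From $\tr\rho Q^2=\tr\rho P^2=N+\frac12$ and $\tr\rho QP=\frac i2$ we find
\[
\tilde J=\frac1v\begin{pmatrix}N+\frac12&\frac i2&0\\-\frac i2&N+\frac12&0\\0&0&1\end{pmatrix},\qquad
\tilde J^{-1}=\begin{pmatrix}N+\frac12&-\frac i2&0\\ \frac i2&N+\frac12&0\\0&0&v\end{pmatrix}.
\]
(The complex conjugate matrix, displayed in \cite{Hay}, gives the same $C^R_\theta$.)

Let $M$ be any POVM on $n$ samples. Define a random density operator $\sigma_\omega$ by
\[
\sqrt{\rho^{\otimes n}}\,M(d\omega)\sqrt{\rho^{\otimes n}}=\sigma_\omega\,\mu(d\omega),
\]
and write $\av X=\tr\sigma_\omega X$ for a polynomial $X$ in the creation and annihilation operators.\footnote{The left side is a positive operator measure with trace $\mu$. Take the Radon--Nikodym derivatives of its entries in the number basis. Almost surely they form a positive matrix (test on finite rational vectors) of trace one. Since $\E\sigma_\omega=\rho^{\otimes n}$, all photon number moments of $\sigma_\omega$ are integrable. Hence the series for $\av X$ converges absolutely, both almost surely and in $L^1(\mu)$, and $|\av{X^*Y}|^2\le\av{X^*X}\av{Y^*Y}$ holds almost surely.}
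Let $L_j^{(k)}$ denote $L_j$ acting on the $k$-th sample. The normalization of $M$ and (\ref{L}) give
\begin{equation}
\E\av X=\tr\rho^{\otimes n}X,\qquad s_j=\sum_{k=1}^n\av{L_j^{(k)}}. \label{score}
\end{equation}
The RLD inequality is immediate from this. For $y\in\mathbb C^3$ and $X=\sum_{j,k}y_jL_j^{(k)}$,
\begin{equation}
y^*J_ny=\E|\av X|^2\le\E\av{X^*X}=n\,y^*\tilde Jy. \label{rld}
\end{equation}

\subsection{Trade-off between $\zeta$ and $N$ for recursive measurements}
Now let $M$ be recursive. We prove (\ref{disc}) for $K=J_n/n$.

The state $\sigma_\omega$ is a product state. Indeed, let $\mu_k$ be the law of $(\omega_1,\ldots,\omega_k)$, and let $\sigma_k$ be the density with respect to $\mu_k$ of
\[
\sqrt\rho\,M_k(\omega_1,\ldots,\omega_{k-1})(d\omega_k)\sqrt\rho\;d\mu_{k-1}.
\]
Then $\sigma_\omega=\sigma_1\otimes\cdots\otimes\sigma_n$ by induction on $n$. So for $k\ne l$,
\[
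\E\av{L_j^{(k)}}\av{L_j^{(l)}}=\E\av{L_j^{(k)}L_j^{(l)}}=(\tr\rho L_j)^2=0,
\]
and $K_{jj}=\frac1n\sum_k\E\av{L_j^{(k)}}^2$. Choose $k$ uniformly at random, include this choice in $\E$, and let $a$ act on the $k$-th sample. Put
\[
r=|\av a|^2,\qquad t=\av{a^*a},\qquad w=\av{(a^*a-t)^2}.
\]
With $\xi=(K_{11}+K_{22})/2$ and $\eta=vK_{33}$, formula (\ref{L}) gives $\E r=v\xi$ and $\E(t-N)^2=v\eta$. By (\ref{score}), $\E t=N$ and $\E(w+t^2)=v+N^2$. Thus
\begin{equation}
\E r=v\xi,\qquad \E w=v(1-\eta),\qquad \E t(t+1)=v(1+\eta). \label{mom}
\end{equation}

The operators $b=a-\av a$ and $D=a^*a-t$ satisfy $a=bD-Db$, $\av{b^*b}=t-r$ and $\av{bb^*}=t+1-r$. The Schwarz inequality in the state $\sigma_\omega$ therefore gives
\[
\sqrt r\le\sqrt w\,\bigl(\sqrt{t+1-r}+\sqrt{t-r}\bigr).
\]
Multiplying by $\sqrt r$ and using the Schwarz inequality in $\mathbb R^2$, we get
\begin{equation}
r\le\sqrt w\,\bigl(\sqrt{t+1-r}\,\sqrt r+\sqrt r\,\sqrt{t-r}\bigr)\le\sqrt{w\,t(t+1)}. \label{unc}
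\end{equation}
Hence $(\E r)^2\le\E w\cdot\E t(t+1)$. By (\ref{mom}) this reads $\xi^2\le1-\eta^2$, which is (\ref{disc}).

\subsection{Lower bounds for the simultaneous estimation}\label{lower}
By the choice of $\gamma$, the matrix $G-\gamma e_3e_3^T$ is positive semidefinite and singular. So
\[
G=pp^T+qq^T+\gamma e_3e_3^T
\]
for some $p,q\in\mathbb R^3$. Choose the sign of $q$ so that $p_1q_2-p_2q_1=\sqrt{\det G_2}$, and put $c=p+iq$. Then
\[
\kappa:=c^*\tilde J^{-1}c=(2N+1)g_1+\sqrt{\det G_2}+v(G_{33}-\gamma)=C_0-\gamma v.
\]
For real symmetric $W$ we have $\Tr GW=c^*Wc+\gamma W_{33}$. In particular $C^R_\theta(G)\ge\kappa+\gamma v=C_0$.

Take a consistent sequence with $C:=\liminf_n n\Tr GV_n<\infty$. By (\ref{rld}) the matrices $J_n/n$ are bounded. Along a subsequence, therefore,
\[
J_n/n\to K\le\tilde J,\qquad n\,c^*V_nc\to C',\qquad n\gamma(V_n)_{33}\to C'',\qquad C'+C''=C.
\]
Since $A_n\to I$, passing to the limit in (\ref{cr}) yields
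\begin{equation}
\kappa^2\le C'\kappa,\qquad \gamma\le C''K_{33},\qquad G_{jj}\le CK_{jj}. \label{three}
\end{equation}
For the first inequality take $x=c$, $y=\tilde J^{-1}c$ and use $y^*Ky\le y^*\tilde Jy=\kappa$. For the second take $x=\sqrt\gamma\,e_3$, $y=e_3$. For the third take $y=e_j$ and add the cases $x=c$ and $x=\sqrt\gamma\,e_3$.

As $K_{33}\le1/v$, we obtain $C'\ge\kappa$ and $C''\ge\gamma v$. Thus $C\ge C_0$, and so $C^{QC}_\theta(G)\ge C_0$.

Suppose that the measurements are recursive and $g_1\gamma>0$. Since $C''\le C-\kappa$, (\ref{three}) gives
\[
\frac{K_{11}+K_{22}}2\ge\frac{g_1}C,\qquad vK_{33}\ge\frac{\gamma v}{\gamma v+C-C_0}.
\]
The limit $K$ satisfies (\ref{disc}), so $C$ satisfies (\ref{gap}). The solutions $C\ge C_0$ of (\ref{gap}) form a closed half-line which does not contain $C_0$. The infimum $C^{NQC}_\theta(G)$ lies in this half-line, which proves the second part of the theorem.

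\subsection{Construction of an estimator attaining $C^R_\theta(G)$}\label{upper}
It remains to show $C^{QC}_\theta(G)\le C_0$ and $C^R_\theta(G)\le C_0$. Here $\theta$ is arbitrary. Fix $n\ge2$ and a real $2\times2$ matrix $S$ with $\det S=-1$. The estimator has three steps.

(1) Take a real orthogonal $n\times n$ matrix $O$ whose first row is $n^{-1/2}(1,\ldots,1)$. The map $|\alpha\rangle\mapsto|O\alpha\rangle$, $\alpha\in\mathbb C^n$, preserves the inner products of coherent vectors, so it extends to a unitary. Apply it to the samples. It moves the center of the isotropic Gaussian weight from $(\zeta,\ldots,\zeta)$ to $(\sqrt n\zeta,0,\ldots,0)$, so the state becomes
\[
\rho_{\sqrt n\zeta,N}\otimes\rho_{0,N}^{\otimes(n-1)}.
\]

(2) Adjoin a vacuum mode with quadratures $Q',P'$ to the first sample. The two components of $(Q,P)^T+S(Q',P')^T$ are quadratures with commutator $i(1+\det S)=0$. Measure them together. The outcome has mean $\sqrt n(\theta^1,\theta^2)$ and covariance $(N+\frac12)I+\frac12SS^T$. Divide it by $\sqrt n$ to estimate $(\theta^1,\theta^2)$.

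(3) Count the photons in each of the other $n-1$ modes, and estimate $N$ by the average count.

This estimator is unbiased at every $\theta$. Its data are Gaussian and geometric, so we may differentiate under the integral sign, and $A_n=I$. The data of steps (2) and (3) are independent. Hence
\[
nV_n=\begin{pmatrix}(N+\frac12)I+\frac12SS^T&0\\0&\frac n{n-1}v\end{pmatrix},
\]
and the sequence is consistent. The limit $W$ of $nV_n$ satisfies $W\ge\tilde J^{-1}$, because the only nonzero block of $W-\tilde J^{-1}$ is $2\times2$, with positive trace and determinant $\frac14((\det S)^2-1)=0$. So both $C^{QC}_\theta(G)$ and $C^R_\theta(G)$ are at most
\[
\Tr GW=(2N+1)g_1+\tfrac12\Tr G_2SS^T+vG_{33}.
\]
If $G_2$ is invertible, the choice $S=(\det G_2)^{1/4}G_2^{-1/2}\operatorname{diag}(1,-1)$ makes this equal to $C_0$, for all $\theta$ at once. Otherwise choose $S$ for $G_2+\epsilon I$, so that $\frac12\Tr G_2SS^T\le\sqrt{\det(G_2+\epsilon I)}$, and let $\epsilon\downarrow0$. This proves (\ref{value}) and completes the proof of the theorem.

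\medskip
In \cite{Hay} the two errors are also expressed as
\[
\inf_M\Tr GJ_1^{-1}\qquad\text{and}\qquad\liminf_{n}\,n\inf_M\Tr GJ_n^{-1},
\]
where $M$ runs over POVMs on one sample and on $n$ samples, respectively, with invertible Fisher information. Our proof covers these expressions too. Section \ref{lower} used consistency only at the given $\theta$, and there the estimate $\theta+J_n^{-1}s$ has $A_n=I$ and $V_n=J_n^{-1}$. (For the first expression, repeat $M$ on every sample.) Conversely, the estimator above satisfies $J_n^{-1}\le V_n$ by (\ref{cr}).

\section{Conclusion}
We have proved (\ref{main}) for all positive definite weight matrices, with or without cross terms. The score formula (\ref{score}) gives the RLD bound for every measurement. For recursive measurements it also gives the trade-off (\ref{disc}), through the relation $[a,a^*a]=a$. We do not claim that the gap (\ref{gap}) is sharp, and we leave the exact value of $C^{NQC}_\theta(G)$ for further study.

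\end{document}
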